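# Maximal skewness projections for scale mixtures of skew-normal vectors with an arbitrary mixing law

Claude

*Autonomous unpublished manuscript*

## Abstract

Arevalillo and Navarro proved that the projection of a scale mixture of skew-normal (SMSN) vector with the largest Pearson skewness lies along the shape vector, provided that the mixing variable satisfies $E(S^2)\le \frac4\pi E^2(S)$. We remove this inequality and strengthen the conclusion to a stochastic ordering. For every mixing law with a finite second moment, the standardized projection along the shape vector dominates all the others in the 3-convex order. Hence one direction maximizes all standardized odd moments and, more generally, all signed power indices of order $r\ge2$, whenever they exist. The bound $r\ge2$ is exact. For skew-t vectors with any positive degrees of freedom we obtain dominance in van Zwet's convex transform order, which can fail for other mixing laws. We also solve the Pearson skewness problem for all skew-elliptical vectors with finite third moments. There the maximizers form either the line of the shape vector or an explicit cone around it.

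*Keywords:* Scale mixture of skew-normal distributions. Projection pursuit. 3-convex order. Convex transform order. Skew-elliptical distributions.

## 1. Introduction

The multivariate skew-normal (SN) distribution of Azzalini and Dalla Valle (1996) adds one direction of asymmetry to the normal model. In the parameterization of Azzalini and Capitanio (1999), the law $SN_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\alpha)$ has density

$$2\,\phi_p(\boldsymbol x-\boldsymbol\xi;\boldsymbol\Omega)\,\Phi\big(\boldsymbol\eta'(\boldsymbol x-\boldsymbol\xi)\big),\qquad \boldsymbol\eta=\boldsymbol\omega^{-1}\boldsymbol\alpha .$$

Here $\phi_p(\cdot\,;\boldsymbol\Omega)$ is the $N_p(\boldsymbol 0,\boldsymbol\Omega)$ density, $\Phi$ is the standard normal distribution function, and $\boldsymbol\omega$ is the diagonal matrix with entries $\Omega_{ii}^{1/2}$. We call $\boldsymbol\eta$ the shape vector. An independent random scale $S$ turns this model into the SMSN family of Branco and Dey (2001), which also allows heavy tails.

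Projection pursuit (Huber, 1985) looks for projections that are far from normal, and Malkovich and Afifi (1973) used the squared Pearson skewness as a criterion. The maximizing direction is that of $\boldsymbol\eta$ for SN vectors (Loperfido, 2010) and for skew-t vectors (Arevalillo and Navarro, 2015). Chen, Hansen and Tong (2026) give the underlying univariate monotonicity for the skew-t with any $\nu>3$. Arevalillo and Navarro (2018, 2020) proved the same statement for SMSN vectors under the condition

$$E(S^2)\le \frac4\pi E^2(S), \tag{1}$$

and they later recast the problem in terms of eigenvectors (Arevalillo and Navarro, 2021).

Related work evaluates skewness measures through the canonical form (Capitanio, 2012; Kim and Zhao, 2018). The most general statement we know is Proposition 3 of Zuo, Balakrishnan and Yin (2023), which equates the Malkovich–Afifi index of any skew-elliptical vector with the squared skewness of its canonical component. No argument is given there for the maximization step, and we show that the statement fails in that generality.

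The maximization results above concern a single coefficient, which needs a third moment. This paper asks whether the projection along $\boldsymbol\eta$ is the most skewed one as a distribution. Theorem 1 shows that it is, in the 3-convex order, for every SMSN vector with finite variance. The theorem of Arevalillo and Navarro, with (1) deleted, corresponds to the test function $x^3$. Theorem 2 shows that two natural strengthenings are false. Theorem 3 proves one of them, dominance in the convex transform order, for skew-t vectors. The closest earlier work on this point is Arevalillo and Navarro (2019), who applied that order to the canonical component of SN vectors. Theorem 4 gives the exact range of validity of the skew-elliptical formula.

Section 2 describes the projections of SMSN vectors. Section 3 contains the main theorem, its limits and some examples. Section 4 treats skew-elliptical vectors, and Section 5 concludes.

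## 2. Scale mixtures of skew-normal distributions

**Definition 1.** Let $\boldsymbol Z\sim SN_p(\boldsymbol 0,\boldsymbol\omega^{-1}\boldsymbol\Omega\boldsymbol\omega^{-1},\boldsymbol\alpha)$, and let $S\ge0$ be independent of $\boldsymbol Z$ with distribution function $H$. The law of $\boldsymbol X=\boldsymbol\xi+\boldsymbol\omega S\boldsymbol Z$ is denoted by $SMSN_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\alpha,H)$.

Throughout, $p\ge2$, $\boldsymbol\Omega$ is positive definite, $\boldsymbol\alpha\neq\boldsymbol 0$ and $P(S>0)>0$. Let $N_0,N$ be independent standard normal variables, independent of $S$, with density $\phi$. For $-1<\delta<1$ put

$$b=\sqrt{2/\pi},\qquad \tau=\sqrt{1-\delta^2},\qquad Z_\delta=\delta|N_0|+\tau N .$$

The variable $Z_\delta$ is skew-normal, with density $f_\delta(z)=2\phi(z)\Phi(\delta z/\tau)$, mean $b\delta$ and second moment $1$. We write $F_\delta$ for its distribution function.

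Let $\boldsymbol\gamma=\boldsymbol\Omega\boldsymbol\eta/\sqrt{1+\boldsymbol\eta'\boldsymbol\Omega\boldsymbol\eta}$. The closure of the SN family under linear maps (Azzalini and Capitanio, 2014, Chapter 5) gives, for $\boldsymbol d\ne\boldsymbol 0$,

$$\frac{\boldsymbol d'(\boldsymbol X-\boldsymbol\xi)}{\sqrt{\boldsymbol d'\boldsymbol\Omega\boldsymbol d}}\overset{d}{=}SZ_{\delta(\boldsymbol d)},\qquad \delta(\boldsymbol d)=\frac{\boldsymbol d'\boldsymbol\gamma}{\sqrt{\boldsymbol d'\boldsymbol\Omega\boldsymbol d}}=\delta_*\cos\theta(\boldsymbol d). \tag{2}$$

Here $\delta_*=\{\boldsymbol\eta'\boldsymbol\Omega\boldsymbol\eta/(1+\boldsymbol\eta'\boldsymbol\Omega\boldsymbol\eta)\}^{1/2}$, and $\theta(\boldsymbol d)$ is the angle between $\boldsymbol d$ and $\boldsymbol\eta$ in the inner product defined by $\boldsymbol\Omega$. Thus $\delta(\boldsymbol d)$ takes every value in $[-\delta_*,\delta_*]$, and it equals $\delta_*$ only at the positive multiples of $\boldsymbol\eta$. Every $\delta_*\in(0,1)$ occurs for some $\boldsymbol\alpha$.

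## 3. Skewness maximization

For a nondegenerate variable $Y$ with finite variance, write $\widetilde Y=(Y-EY)/\sqrt{\operatorname{Var}Y}$. We consider the projection indices

$$I_\psi(Y)=E\psi(\widetilde Y),\qquad \Gamma_r(Y)=E\big(\widetilde Y^{\langle r\rangle}\big),\qquad\text{where } x^{\langle r\rangle}=\operatorname{sgn}(x)|x|^r .$$

Pearson's coefficient is $\Gamma_3$, and the Malkovich–Afifi problem is to maximize $\Gamma_3^2(\boldsymbol d'\boldsymbol X)$.

A function $\psi:\mathbb R\to\mathbb R$ is *3-convex* if it has a convex derivative. A variable $U_2$ dominates $U_1$ in the *3-convex order* if $E\psi(U_1)\le E\psi(U_2)$ for all such $\psi$ for which both expectations are finite (Denuit, Lefèvre and Shaked, 1998). This is the comparison of downside risk of Menezes, Geiss and Tressler (1980).

For continuous, strictly increasing distribution functions, the *convex transform order* $Y_1\le_c Y_2$ of van Zwet (1964) means that $F_{Y_2}^{-1}\circ F_{Y_1}$ is convex.

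### 3.1. Main result

The proof uses two lemmas. Both involve the Mills ratio

$$R(x)=\frac{\Phi(-x)}{\phi(x)}=\int_0^\infty e^{-xv-v^2/2}\,dv,$$

which is strictly decreasing.

The first lemma collects known facts in the form we need. Derivative formulas like (i) are a usual tool for comparing SN laws (see Pu, Balakrishnan and Yin, 2021). Part (ii) is Stein's identity for the SN law (Adcock, 2007). Part (iii) expresses that the half-normal law is new better than used in expectation.

**Lemma 1.** *Let $g$ be locally absolutely continuous, with $g'$ polynomially bounded outside a bounded set. Then*

*(i) $\dfrac{\partial}{\partial\delta}Eg(Z_\delta)=b\,Eg'(\tau N)$;*

*(ii) $E[Z_\delta\, g(Z_\delta)]=Eg'(Z_\delta)+b\delta\,Eg(\tau N)$;*

*(iii) if $g$ is convex, Lipschitz and not affine, and $0<\delta<1$, then*

$$Eg(Z_\delta)<Eg(\tau N)+b\delta\,Eg'(Z_\delta).$$

**Proof.** Let $n_\tau(z)=\phi(z/\tau)/\tau$. Since $2\phi(z)\phi(\delta z/\tau)=b\,\phi(z/\tau)$ and $d(\delta/\tau)/d\delta=\tau^{-3}$, we have

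$$\partial_\delta f_\delta(z)=-b\,n_\tau'(z),\qquad f_\delta'(z)=-zf_\delta(z)+b\delta\, n_\tau(z). \tag{3}$$

Integration by parts gives (i) and (ii).

For (iii), the function $h(u)=Eg(\delta u+\tau N)$ is smooth and strictly convex. The right side of (iii) minus the left side equals

$$b\,Eh'(|N_0|)-\{Eh(|N_0|)-h(0)\}=\int_0^\infty h'(u)\,2\phi(u)\{b-R(u)\}\,du .$$

The weight $2\phi(u)\{b-R(u)\}$ has integral $b-E|N_0|=0$. It changes sign exactly once, from negative to positive, at some $u_0>0$. Replacing $h'(u)$ by $h'(u)-h'(u_0)$ leaves the integral unchanged and makes the integrand positive for $u\ne u_0$. $\blacksquare$

The second lemma is the step that handles an arbitrary mixing law.

**Lemma 2.** *Suppose that $ES=1$ and $m=ES^2<\infty$. Fix $0<\delta<1$ and $t\in\mathbb R$, and put $\mu=b\delta$ and $g(y)=(y-t)_+$. For $s\ge0$ let*

$$A(s)=Eg(s\tau N),\qquad D(s)=Eg'(sZ_\delta),$$

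*where $g'$ is the right derivative. Then*

$$\Delta:=E[(S-1)A(S)]+\mu\,E\Big[S\Big(\frac Sm-1\Big)D(S)\Big]\ge0 .$$

**Proof.** The expectations are finite, because $A$ grows at most linearly and $D$ is bounded. We use the identities

$$E(S-1)=0,\qquad E[S(S/m-1)]=0. \tag{4}$$

*Case $t\ge0$.* The function $s\mapsto Eg(s\tau N)$ is convex and even on $\mathbb R$, so $A$ is nondecreasing. The function $D(s)=P(Z_\delta> t/s)$ is nondecreasing on $(0,\infty)$. By (4),

$$\Delta=E[(S-1)\{A(S)-A(1)\}]+\frac\mu m\,E[S(S-m)\{D(S)-D(m)\}]\ge0 .$$

*Case $t<0$.* Now $D$ is decreasing, and the two terms of $\Delta$ have to be combined. By (4), adding an affine function to $g$ does not change $\Delta$. We may therefore take $g(y)=(t-y)_+$, so that $D(s)=-F_\delta(t/s)\le0$ for $s>0$. Since $m\ge1$, it follows that

$$\Delta\ge E[(S-1)K(S)],\qquad K(s)=A(s)+\mu sD(s). \tag{5}$$

We have $K(0)=0$ and $K(s)=s\,q(|t|/s)$ for $s>0$, where

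$$q(w)=E(-w-\tau N)_+-\mu F_\delta(-w).$$

With $x=w/\tau$ we have $f_\delta(-w)=b\,\phi(x)R(\delta x)$, and hence

$$-q'(w)=\Phi(-x)-\mu f_\delta(-w)=\phi(x)\{R(x)-b^2\delta R(\delta x)\}.$$

This is positive, because $b^2<1$ and

$$\delta R(\delta x)=\int_0^\infty e^{-xv-v^2/(2\delta^2)}\,dv\le R(x).$$

So $q$ is decreasing. It tends to $0$ at $+\infty$, and is therefore positive. Consequently $K$ is increasing on $[0,\infty)$. By (4) and (5),

$$\Delta\ge E[(S-1)\{K(S)-K(1)\}]\ge0 .\qquad\blacksquare$$

**Theorem 1.** *Let $\boldsymbol X\sim SMSN_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\alpha,H)$ with $ES^2<\infty$. Let $\psi$ be 3-convex and not a polynomial of degree at most two. If $\delta(\boldsymbol d_1)<\delta(\boldsymbol d_2)$, then*

$$I_\psi(\boldsymbol d_1'\boldsymbol X)<I_\psi(\boldsymbol d_2'\boldsymbol X)$$

*whenever both expectations are finite. In particular, the standardized projections are totally ordered in the 3-convex order, and the greatest one is obtained exactly at the positive multiples of $\boldsymbol\eta$.*

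**Proof.** Rescaling $S$ does not affect standardized projections, so assume $ES=1$ and put $m=ES^2$. The variable $Y=SZ_\delta$ has mean $\mu=b\delta$ and variance $\sigma^2=m-\mu^2>0$. Let

$$W_\delta=(Y-\mu)/\sigma,\qquad \Pi(\delta,k)=E(W_\delta-k)_+^2 .$$

We first show that $\Pi(\cdot,k)$ is strictly increasing on $(-1,1)$ for every real $k$.

Put $J(\delta,t)=E(SZ_\delta-t)_+^2$. With $Z_\delta=\delta|N_0|+\tau N$, the integrand is continuously differentiable in $(\delta,t)$. Locally in $(\delta,t)$, its derivatives are bounded by a constant times $(1+S^2)(1+N_0^2+N^2)$. Hence $J$ is continuously differentiable, and its derivatives can be computed conditionally on $S$. In the notation of Lemma 2, parts (i) and (ii) of Lemma 1 give

$$\partial_\delta J=2b\,E[SA(S)],\qquad E[Yg(Y)]=E[S^2D(S)]+\mu E[SA(S)]. \tag{6}$$

Also $\partial_tJ=-2Eg(Y)$ and $J=E[(Y-t)g(Y)]$.

Now $\Pi(\delta,k)=\sigma^{-2}J(\delta,t)$ with $t=\mu+k\sigma$, and

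$$\frac{d\sigma^{-2}}{d\delta}=\frac{2b\mu}{\sigma^4},\qquad \frac{dt}{d\delta}=b\Big(1-\frac{k\mu}{\sigma}\Big)=\frac{b(m-\mu t)}{\sigma^2}.$$

The chain rule and (6) yield

$$\begin{aligned}\partial_\delta\Pi(\delta,k)&=\frac{2b}{\sigma^4}\Big\{\sigma^2E[SA(S)]-m\,Eg(Y)+\mu E[Yg(Y)]\Big\}\\&=\frac{2bm}{\sigma^4}\Big\{E[SA(S)]-Eg(Y)+\frac\mu mE[S^2D(S)]\Big\}.\end{aligned}\tag{7}$$

Let $0<\delta<1$. Lemma 1(iii), applied to $z\mapsto g(sz)$, gives $Eg(sZ_\delta)<A(s)+\mu sD(s)$ for $s>0$. At $s=0$ the two sides are equal. Therefore

$$Eg(Y)<EA(S)+\mu E[SD(S)].$$

Inserting this in (7) and using Lemma 2, we get

$$\partial_\delta\Pi(\delta,k)>\frac{2bm}{\sigma^4}\,\Delta\ge0 .$$

Since $W_{-\delta}\overset d=-W_\delta$, we have $\Pi(-\delta,k)=1+k^2-\Pi(\delta,-k)$. Strict monotonicity thus extends to $(-1,1)$.

We pass to a general $\psi$. Its distributional third derivative is a nonzero, nonnegative Radon measure $\rho$, and

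$$\psi(x)=P_2(x)+\frac12\int_{(0,\infty)}(x-k)_+^2\,\rho(dk)-\frac12\int_{(-\infty,0]}(k-x)_+^2\,\rho(dk)$$

for a polynomial $P_2$ of degree at most two. The first integral vanishes for $x\le0$ and the second for $x\ge0$. So each of them is integrable at $x=W_\delta$ whenever $\psi(W_\delta)$ is.

The expectation $EP_2(W_\delta)$ does not depend on $\delta$, and $E(k-W_\delta)_+^2=1+k^2-\Pi(\delta,k)$. For $\delta_1<\delta_2$, Tonelli's theorem gives

$$E\psi(W_{\delta_2})-E\psi(W_{\delta_1})=\frac12\int_{\mathbb R}\{\Pi(\delta_2,k)-\Pi(\delta_1,k)\}\,\rho(dk)>0 .$$

The theorem now follows from (2). $\blacksquare$

**Corollary 1.** *Let $r\ge2$ and $ES^r<\infty$. Then $\Gamma_r^2(\boldsymbol d'\boldsymbol X)$ is a strictly increasing function of $\cos^2\theta(\boldsymbol d)$. It is maximal exactly at the nonzero multiples of $\boldsymbol\eta$, and it has no other local maxima.*

**Proof.** The function $x^{\langle r\rangle}$ is odd and has the convex derivative $r|x|^{r-1}$. Hence $\Gamma_r(SZ_\delta)$ is odd and strictly increasing in $\delta$. The only local maxima of $\cos^2\theta(\boldsymbol d)$ are the multiples of $\boldsymbol\eta$. $\blacksquare$

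The case $r=3$ is Theorem 1 of Arevalillo and Navarro (2018) without condition (1). The case $r=2$ is the difference between the upper and lower semivariances divided by the variance, and it needs no third moment. Theorem 1 also covers indices that are not odd, such as $E(\widetilde Y-k)_+^r$ for $r\ge2$ and $Ee^{s\widetilde Y}$ for $s>0$.

### 3.2. Sharpness

Corollary 1 cannot be extended to $r<2$, and the 3-convex order in Theorem 1 cannot be replaced by van Zwet's order. The index $\Gamma_1$ vanishes identically, so we leave out $r=1$.

Let $Q_1,Q_2,Q_3$ be the quartiles of $Y$. Bowley's coefficient is

$$B(Y)=\frac{Q_3+Q_1-2Q_2}{Q_3-Q_1}.$$

An increasing convex map cannot decrease the ratio $(Q_3-Q_2)/(Q_2-Q_1)$, so $Y_1\le_cY_2$ implies $B(Y_1)\le B(Y_2)$.

**Theorem 2.** *(a) For each $r\in(0,2)$ with $r\ne1$, there is an SMSN vector, with $S$ taking three positive values, for which $\boldsymbol\eta$ does not maximize $\Gamma_r^2(\boldsymbol d'\boldsymbol X)$.*

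*(b) There are an SMSN vector, with $S$ taking two positive values, and a direction $\boldsymbol d$ such that $B(\boldsymbol d'\boldsymbol X)>|B(\boldsymbol\eta'\boldsymbol X)|$. In particular, $\boldsymbol d'\boldsymbol X\le_c\boldsymbol\eta'\boldsymbol X$ fails.*

**Proof.** (a) Let $S_0$ be a Bernoulli variable with mean $\varepsilon$, put $c=b\varepsilon\delta$, and define

$$T(\delta)=E(S_0Z_\delta-c)^{\langle r\rangle}=-(1-\varepsilon)c^r+\varepsilon E(Z_\delta-c)^{\langle r\rangle}.$$

With $Z_1=|N_0|$, this function is continuous on $[0,1]$. For $0<\delta<1$, Lemma 1(i) gives

$$T'(\delta)=rb\varepsilon\big\{E|\tau N-c|^{r-1}-(1-\varepsilon)c^{r-1}-\varepsilon E|Z_\delta-c|^{r-1}\big\}.$$

The densities of $\tau N$ and $Z_\delta$ are uniformly bounded near $b\varepsilon$. We can therefore let $\delta\uparrow1$, also when $r<1$, and obtain

$$T'(1-)=rb\varepsilon^2\Big\{(b\varepsilon)^{r-1}-E\big||N_0|-b\varepsilon\big|^{r-1}\Big\}.$$

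As $\varepsilon\downarrow0$, the last expectation tends to $E|N_0|^{r-1}\in(0,\infty)$, and

$$T(1)=\varepsilon\{E|N_0|^r+o(1)\}-(1-\varepsilon)(b\varepsilon)^r .$$

Fix $\varepsilon$ small enough. Then $T'(1-)<0<T(1)$ if $r>1$, and $T(1)<0<T'(1-)$ if $r<1$. In both cases there are $0<\delta_1<\delta_2<1$ with $|T(\delta_1)|>|T(\delta_2)|>0$.

Choose $\ell$ with $\max(1,r)<\ell<2$. Let $S_M$ equal $M$ with probability $M^{-\ell}$, and let it be distributed as $S_0+1/M$ otherwise. As $M\to\infty$, the atom at $M$ contributes $o(1)$ to the moments of orders $1$ and $r$, while $ES_M^2\to\infty$. So the signed central moment of order $r$ of $S_MZ_{\delta_i}$ tends to $T(\delta_i)$, and the ratio of the two variances tends to $1$. It follows that

$$\frac{|\Gamma_r(S_MZ_{\delta_1})|}{|\Gamma_r(S_MZ_{\delta_2})|}\longrightarrow\frac{|T(\delta_1)|}{|T(\delta_2)|}>1 .$$

Take $S=S_M$ with $M$ large, and $\delta_*=\delta_2$.

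(b) Let $S_0$ be a Bernoulli variable with mean $3/5$, and let $Y=S_0Z_\delta$. From (3), $F_\delta(0)=\pi^{-1}\arccos\delta$.

For $\delta=1/2$ we have $P(Y<0)=1/5$ and $P(Y\le0)=3/5$. Thus $Q_1=Q_2=0<Q_3$ and $B(Y)=1$.

For $\delta=\delta_*>\sqrt3/2$ we have $P(Y<0)<1/10$ and $2/5<P(Y\le0)<1/2$. Thus $Q_1=0<Q_2<Q_3$ and $|B(Y)|<1$.

Both distribution functions are strictly increasing, so their quartiles are stable under weak convergence. The strict inequality therefore persists for $S=S_0+\varepsilon$ with $\varepsilon>0$ small. $\blacksquare$

### 3.3. Examples

#### 3.3.1. The contaminated skew-normal distribution

Let $S=1$ with probability $0.9$ and $S=5$ with probability $0.1$. Then $ES^2=3.4$, while $\frac4\pi E^2(S)<2.5$, so (1) fails. Corollary 1 applies for every $r\ge2$, as it does for any proportion and size of contamination.

#### 3.3.2. The multivariate skew-slash distribution

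Here $S=U^{-1/q}$ with $U$ uniform on $(0,1)$, and $ES^r=q/(q-r)$ for $r<q$. For $q>2$, condition (1) is equivalent to $q\ge1+2/\sqrt{4-\pi}\approx3.16$. Theorem 1 holds for all $q>2$, and Corollary 1 holds for $2\le r<q$.

#### 3.3.3. The multivariate skew-t distribution

Here $S^{-2}\sim\chi^2_\nu/\nu$, and Theorem 1 applies when $\nu>2$. For this family the obstruction in Theorem 2(b) does not occur, and no moments are needed at all.

We first prove a Student analogue of classical facts about the Mills ratio. The use of the Cauchy–Schwarz inequality follows Birnbaum (1942), and the convexity in the normal case is due to Sampford (1953).

**Lemma 3.** *For $\nu>0$ let*

$$L(z)=(1+z^2)^{-(\nu+2)/2},\qquad G(z)=\int_{-\infty}^zL(u)\,du,\qquad \lambda(z)=\frac{(1+z^2)^{-\nu/2}}{G(z)} .$$

*Then $\lambda''(z)>0$ and $\lambda(z)-z\lambda'(z)>0$ for all real $z$.*

**Proof.** Differentiation gives

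$$(1+z^2)\lambda'=-\lambda(\nu z+\lambda). \tag{8}$$

Since $(\nu z+\lambda)G=\nu\int_{-\infty}^z(z-u)L(u)\,du>0$, we have $\lambda'<0$.

Let $M_j=(\nu+2)\int_{-\infty}^zu^j(1+u^2)^{-(\nu+4)/2}du$. Then $M_1=-L$, and integration by parts gives $M_2=G-zL$. Since $M_0+M_2=(\nu+2)G$, we get $M_0=(\nu+1)G+zL$. By the Cauchy–Schwarz inequality and (8),

$$0<\frac{M_0M_2-M_1^2}{G^2}=\nu+1-\frac{\nu z\lambda+\lambda^2}{1+z^2}=\nu+1+\lambda'.$$

Thus $e(z)=\lambda(z)+(\nu+1)z$ has a positive derivative. As $z\to-\infty$,

$$G(z)=\frac{|z|^{-\nu-1}}{\nu+1}\{1+O(z^{-2})\},$$

so $e(z)\to0$. Hence $e>0$ everywhere. For $z<0$ this gives $\lambda-z\lambda'=e-ze'>0$. For $z\ge0$ the same inequality follows from $\lambda>0>\lambda'$.

Differentiating (8) twice, we obtain

$$(1+z^2)\lambda'''+\{(\nu+4)z+2\lambda\}\lambda''=-2\lambda'(\nu+1+\lambda')>0 .$$

So the product of $\lambda''$ and a positive integrating factor is strictly increasing. If $\lambda''(z_0)\le0$ at some point $z_0$, then $e$ is concave on $(-\infty,z_0]$. Since $e'(z_0)>0$, this forces $e(z)\to-\infty$ as $z\to-\infty$, a contradiction. $\blacksquare$

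**Theorem 3.** *Let $\boldsymbol X$ be a skew-t vector with $\nu>0$ degrees of freedom. If $\delta(\boldsymbol d_1)<\delta(\boldsymbol d_2)$, then $\boldsymbol d_1'\boldsymbol X\le_c\boldsymbol d_2'\boldsymbol X$, and the transformation is strictly convex. In particular, $\boldsymbol d'\boldsymbol X\le_c\boldsymbol\eta'\boldsymbol X$ for all $\boldsymbol d\neq\boldsymbol 0$.*

**Proof.** Rescale so that $S^{-2}\sim\chi^2_\nu$, and let $F(x,\delta)=P(SZ_\delta\le x)$. Put $a=\delta/\tau$ and $z=ax/\sqrt{1+x^2}$. In this scale the skew-t density of Azzalini and Capitanio (2003) is

$$\partial_xF=C_\nu(1+x^2)^{-(\nu+1)/2}G(z),$$

with a constant $C_\nu>0$. By (3), $\partial_\delta F_\delta=-b\,n_\tau$. The Laplace transform of $\chi_\nu^2$ then gives

$$\partial_\delta F=-b\,E\,n_\tau(x/S)=-\frac1{\pi\tau}\Big(1+\frac{x^2}{\tau^2}\Big)^{-\nu/2}.$$

Since $1+x^2/\tau^2=(1+x^2)(1+z^2)$, we have

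$$v(x,\delta):=-\frac{\partial_\delta F}{\partial_xF}=\frac{\sqrt{1+x^2}\;\lambda(z)}{\pi\tau C_\nu}.$$

Two differentiations, the bound $|z|\le|a|$ and Lemma 3 show that

$$\partial_x^2v=\frac{(a^2-z^2)\lambda''(z)+\lambda(z)-z\lambda'(z)}{\pi\tau C_\nu(1+x^2)^{3/2}}>0 .$$

Let $\delta_i=\delta(\boldsymbol d_i)$, and define $T_\delta(x)$ by $F(T_\delta(x),\delta)=F(x,\delta_1)$. This map is increasing in $x$, and it is smooth in $(x,\delta)$ by the implicit function theorem. It satisfies $\partial_\delta T_\delta=v(T_\delta,\delta)$ and $T_{\delta_1}(x)=x$. Differentiating in $x$ and integrating in $\delta$, we find

$$\log T_{\delta_2}'(x)=\int_{\delta_1}^{\delta_2}(\partial_xv)(T_\delta(x),\delta)\,d\delta .$$

The integrand is strictly increasing in $x$, so $T_{\delta_2}$ is strictly convex. The claim follows from (2). $\blacksquare$

Consequently, for skew-t vectors $\boldsymbol\eta$ maximizes every skewness measure that respects $\le_c$. For example, it is the unique maximizing direction of Bowley's coefficient, even for skew-Cauchy vectors.

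## 4. Extension to skew-elliptical vectors

Let $(V_0,\boldsymbol V')'$ be a spherically distributed vector in $\mathbb R^{p+1}$ that is not almost surely zero. With $\boldsymbol\gamma$ as in Section 2, put

$$\boldsymbol X=\boldsymbol\xi+\boldsymbol\gamma|V_0|+(\boldsymbol\Omega-\boldsymbol\gamma\boldsymbol\gamma')^{1/2}\boldsymbol V. \tag{9}$$

This is the additive form of the skew-elliptical family (Branco and Dey, 2001; Azzalini and Capitanio, 2003). It gives an SMSN vector when the spherical vector is $S$ times a standard normal one.

Assume that $a_j=E|V_0|^j$ is finite for $j\le3$, and define

$$\kappa=1-\frac{a_3}{2a_1a_2},\qquad \beta=2-\frac{a_3}{2a_1^3}-3\kappa,\qquad u(\delta)=\frac{a_1\delta}{\sqrt{a_2-a_1^2\delta^2}},\qquad u_*=u(\delta_*).$$

**Theorem 4.** *For the vector (9), the direction $\boldsymbol\eta$ fails to maximize $\Gamma_3^2(\boldsymbol d'\boldsymbol X)$ if and only if*

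$$\kappa<\beta u_*^2<4\kappa. \tag{10}$$

*If (10) holds, the maximum is $4\kappa^3/\beta$, and it is attained exactly on the cone*

$$\{\boldsymbol d\ne\boldsymbol 0:\ \beta\,u(\delta(\boldsymbol d))^2=\kappa\}.$$

*Otherwise the maximum is $u_*^2(\beta u_*^2-3\kappa)^2$.*

**Proof.** By sphericity, $\boldsymbol d'(\boldsymbol X-\boldsymbol\xi)/\sqrt{\boldsymbol d'\boldsymbol\Omega\boldsymbol d}$ is distributed as $Y=\delta|V_0|+\tau V_1$, with $\delta=\delta(\boldsymbol d)$. Polar coordinates for $(V_0,V_1)$ give $E(|V_0|V_1^2)=a_3/2$. Therefore

$$EY=a_1\delta,\qquad EY^2=a_2,\qquad EY^3=\tfrac12a_3(3\delta-\delta^3),$$

and

$$E(Y-EY)^3=3\big(\tfrac12a_3-a_1a_2\big)\delta+\big(2a_1^3-\tfrac12a_3\big)\delta^3 .$$

These moment formulas also appear in Zuo, Balakrishnan and Yin (2023). Writing $\sigma^2=\operatorname{Var}Y$ and $u=u(\delta)$, we have $\delta/\sigma=u/a_1$ and $\sigma^{-2}=(1+u^2)/a_2$. Hence

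$$\Gamma_3(Y)=\beta u^3-3\kappa u. \tag{11}$$

The function $u(\delta)$ is odd and increasing. So we must maximize the absolute value of (11) over $0\le u\le u_*$, where $u_*<u(1)$.

Substituting the definitions gives

$$\beta u(1)^2-\kappa=\frac{a_1a_3-a_2^2}{a_2(a_2-a_1^2)}>0. \tag{12}$$

The sign follows from the Cauchy–Schwarz inequality, which is strict because $|V_0|$ has no atom in $(0,\infty)$.

Suppose that $\kappa\le0$, so that (10) cannot hold. The derivative $3(\beta u^2-\kappa)$ of (11) is affine in $u^2$. It is nonnegative at $u=0$, and positive at $u(1)$ by (12). Thus (11) increases strictly from $0$, and the maximum is at $u_*$.

Suppose that $\kappa>0$. Then $\beta>0$ by (12), and we put $u_0=\sqrt{\kappa/\beta}$. The cubic decreases from $0$ to $-2\kappa u_0$ on $[0,u_0]$. It increases afterwards and equals $2\kappa u_0$ at $2u_0$. So $u_*$ fails to maximize the absolute value exactly when $u_0<u_*<2u_0$, which is (10). In that case the only maximizer is $u_0$, and the squared value there is $4\kappa^3/\beta$. $\blacksquare$

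Condition (10) does occur. Let $p=2$ and let the spherical vector be uniform on the unit ball of $\mathbb R^3$. Then $V_0$ has density $\frac34(1-v^2)$ on $[-1,1]$, and

$$(a_1,a_2,a_3)=\Big(\frac38,\frac15,\frac18\Big),\qquad \kappa=\frac16,\qquad \beta=\frac{17}{54}.$$

Condition (10) becomes $32/65<\delta_*^2<256/265$. Throughout this range the Malkovich–Afifi index equals $1/17$. At $\delta_*^2=48/55$, however, the canonical projection $\boldsymbol\eta'\boldsymbol X$ has Pearson skewness zero. The identity asserted in Proposition 3 of Zuo, Balakrishnan and Yin (2023) therefore needs a restriction: it holds exactly when (10) fails.

## 5. Summary and concluding remarks

The optimality of the shape vector in the SMSN family does not depend on any inequality between the moments of the mixing variable. It follows from a total ordering of the standardized projections, which holds whenever the variance is finite. Among the signed power indices, those of order $r\ge2$ are exactly the ones that recover the shape vector for every mixing law under which they exist. For skew-t vectors the ordering holds in van Zwet's sense, so quantile-based indices recover the shape vector too. In the wider skew-elliptical family even Pearson's coefficient can miss it, and (10) says when.

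These are population results, and we have not compared the sampling errors of the corresponding estimators. It also remains to characterize the mixing laws for which the conclusion of Theorem 3 holds.
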